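# Polynomial-Time Bayesian Pose Graph Inference via Effective Resistances and Preconditioned Geodesic MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Birdal, Şimşekli, Eken and Ilic proposed to quantify the uncertainty of a pose graph by sampling a Bingham–Gaussian posterior, and noted that their Markov chain may need exponential time. We prove that this posterior can be sampled in total variation, in polynomial time and from the measurements alone, under a noise condition expressed by effective resistances. The graph is arbitrary and no spectral gap is required. On grids and bounded-degree expanders, with a scene of bounded size, inverse-polylogarithmic noise suffices for the full model with translations and anisotropic Bingham noise. For isotropic rotation averaging on a cubic grid with $n$ vertices, variance $c/\log n$ suffices. Up to the constant, this is the whole range in which all orientations can be estimated. The proof is a coupling argument that does not use log-concavity.

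## 1 Introduction

Structure from motion and SLAM systems recover the poses of many cameras from noisy measurements of relative motion. A system that acts on such a reconstruction also needs to know how far it can be trusted. That information is carried by the posterior distribution of the poses, a non-Gaussian measure on a manifold whose dimension grows with the map.

Concretely, each vertex $i$ of a graph carries an unknown rigid motion $M_i$, and each edge $(i,j)$ carries a noisy copy of $M_jM_i^{-1}$. Birdal et al. [1] gave the rotational noise a Bingham law and the translational noise a Gaussian law, and introduced a tempered geodesic MCMC algorithm (TG-MCMC) for the posterior. Their guarantee assumes bounds on a Poisson equation whose dependence on the graph is not quantified. They also point out that the chain can stay near a local minimum for an exponentially long time. This leaves open whether the posterior can be sampled efficiently.

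Most theory for pose graphs concerns optimization. Convex and low-rank relaxations find the global optimum at small noise [2, 3, 4, 5]. On general graphs, their explicit conditions compare the noise with a spectral gap, which is polynomially small on grids. Near-optimal conditions are known on the complete graph [6]. The Cramér–Rao bound depends instead on effective resistances [7]. On grids of dimension at least three, weak recovery and long-range order hold at constant noise [8, 9], but these results give no sampler. Known sampling guarantees use log-concavity near the mode [10], very low temperature on products of spheres [11], or the mean-field structure of $\mathbb Z_2$ synchronization [12]. We know of no earlier polynomial-time guarantee for the pose graph posterior on a grid at inverse-polylogarithmic noise, even without translations.

We give such a guarantee for a modified geodesic sampler. Our contributions are:

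- A polynomial-time sampler for the posterior of [1], with uniform rotation prior, on arbitrary graphs of small resistance.
- A coupling that contracts at a rate independent of the graph, and in which only the stationary copy has to be typical.
- A convex constraint on the drift that preserves this contraction and lets the chain start from a rough, computable estimate.

## 2 Preliminaries and Technical Background

**Notation:** $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_\infty$ is its maximum over vertices or edges. We write $\operatorname{sk}M=(M-M^\top)/2$. A rotation $\Omega$ with $\ell=|\Omega-I|^2$ satisfies $|\operatorname{sk}\Omega|^2=\ell(1-\ell/8)$, so

$$|\operatorname{sk}\Omega|^2\ge \tfrac12|\Omega-I|^2\quad\text{if the angle of }\Omega\text{ is at most }\pi/2.\tag{1}$$

**Calculus on the graph:** Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices, maximum degree $\Delta$, a root $o$, and oriented edges with weights $\kappa_e>0$. In an expression on edges, the subscripts $i$ and $j$ refer to the tail and head of $e=(i,j)$. For a function $u$ on $V$, put $du=u_j-u_i$ and $\bar u=(u_i+u_j)/2$. Scalar functions satisfy

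$$d(uv)=\bar u\,dv+\bar v\,du=u_i\,dv+v_j\,du.\tag{2}$$

Edge fields have inner product $\langle a,b\rangle=\sum_e\kappa_e\,a_e\cdot b_e$ and norm $\|a\|$. *White noise* is the standard Gaussian field for this inner product.

Let $H$ be the space of scalar functions vanishing at $o$, with norm $\|du\|$ and orthonormal basis $(\varphi_l)$. Let $\mathcal H$ be its version with values in skew $3\times3$ matrices. Let $\Pi$ be the orthogonal projection onto $dH$, let $\Pi^\perp=\mathrm{Id}-\Pi$, and define $\mathcal Ia\in H$ by $d\mathcal Ia=\Pi a$. These operators act entrywise on matrices.

The effective resistance is $\mathcal R(i,j)=\sum_l(\varphi_l(i)-\varphi_l(j))^2$. If all resistances are at most $\rho$, then pointwise

$$\sum_l\varphi_l^2,\quad\sum_l\bar\varphi_l^2,\quad\sum_l(d\varphi_l)^2\ \le\ \rho,\qquad\text{and}\qquad\|u\|_\infty\le\sqrt\rho\,\|du\|\ \text{ on }H.\tag{3}$$

**A norm for residuals:** For a scalar edge field $a$, define

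$$B_a(u,v)=\langle\Pi^\perp a,\bar u\,dv\rangle,\qquad \|a\|_*=\|a\|_\infty+\|\mathcal Ia\|_\infty+\|B_a\|,$$

where $\|B_a\|$ is the operator norm on $H\times H$. By (2), $B_a$ is antisymmetric and vanishes on constants. This is a discrete form of the div–curl cancellation [15]. For matrix fields, $\|a\|_*$ means $\sup_{|M|=1}\|M\cdot a\|_*$. This norm is invariant under conjugation by a fixed rotation, and is comparable to the largest norm of an entry.

**The Bingham distribution:** Let $Z(w)$ be the rotation of the unit quaternion with vector part $w$ and nonnegative scalar part. The law $\mathcal B(\kappa,\Gamma)$ has density proportional to $\exp(-4\kappa w^\top\Gamma w)$ on $\mathbb S^3$. Equivalently, $Z$ has Haar density proportional to $\exp(\kappa\operatorname{tr}FZ)$, where $F=(\operatorname{tr}\Gamma)I-2\Gamma$. If $\Gamma\succeq I$, then $\operatorname{tr}(vFv^\top)\ge|v|^2$ for every skew $v$.

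**Results used without proof:** Here $\xi,\xi'$ are independent standard Gaussian vectors.

- **(T1)** [16] A probability measure with density $e^{-\psi}$ on a convex set, with $\nabla^2\psi\succeq\kappa I$, is the law of a $\kappa^{-1/2}$-Lipschitz function of $\xi$.
- **(T2)** [17, Thm. 2.2] If $\Psi$ is Lipschitz with values in a finite-dimensional normed space and $p\ge1$, then $\mathbb E\|\Psi(\xi)-\mathbb E\Psi(\xi)\|^p\le(\pi/2)^p\,\mathbb E\|D\Psi(\xi)\xi'\|^p$.
- **(T3)** [18, Thm. 4.1.1] If $X$ is a centered Gaussian matrix of size at most $N\times N$ and $p\ge\log N\ge1$, then $(\mathbb E\|X\|^p)^{1/p}\le C\sqrt p\,\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)^{1/2}$.

## 3 The Model

The latent rotations $R_i$ are Haar distributed, and the latent translations are $t_i\sim\mathcal N(0,\sigma_p^2I)$. The data $\mathcal D$ consist of

$$Y_e=Z_eR_j^\top R_i,\qquad t_e=t_j-R_j^\top R_it_i+\mathcal N(0,\tau_e^{-1}I),\qquad Z_e\sim\mathcal B(\kappa_e,\Gamma_e).$$

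All latent variables and noises are independent. This is the model of [1] with a uniform rotation prior and edge-dependent parameters. Our $R_i$ is the inverse of the rotation of their $\mathbf q_i$.

The posterior is invariant under a common left rotation of the $R_i$, with the $t_i$ fixed. We therefore work with $x_i=R_o^\top R_i$ in $\mathcal X=\{x\in SO(3)^V:x_o=I\}$.

To integrate out the translations, form a graph $G^+$ by adding a ground vertex with an edge to each $i\in V$. Give these edges weight $\sigma_p^{-2}$, and give the original edges weights $\tau_e$. Write $\|\cdot\|_+$ for its edge norm, and $P$ for the projection onto gradients of functions that vanish at the ground. Put $\beta(x)_e=x_jt_e$ on $E$, and $\beta(x)=0$ on ground edges.

In the variables $z_i=x_it_i$, the translation likelihood and prior contribute $\frac12\|\beta(x)-dz\|_+^2$ to the potential. Thus $z$ is Gaussian given $x$ and $\mathcal D$, with covariance independent of $x$. The marginal posterior of $x$ is $\pi\propto e^{-U}$, where

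$$U(x)=-\sum_e\kappa_e\operatorname{tr}(x_jF_eY_ex_i^\top)+\tfrac12\|P^\perp\beta(x)\|_+^2.\tag{4}$$

Our noise parameter is

$$\rho=\max\Big\{\max_e\kappa_e^{-1},\ \max_{i,j}\mathcal R(i,j),\ \max_i\mathcal R^+(i)\Big\},$$

where $\mathcal R^+(i)$ is the resistance from $i$ to the ground in $G^+$. Up to constants, these are the variance of one measurement, the linearized variance of a relative orientation, and the conditional variance of a position.

For a target accuracy $\delta$, let $N$ be the maximum of $3$, $n$, $1/\delta$, $\sigma_p^2$, and all $\kappa_e$ and $1/\tau_e$. Set

$$L=1+\sigma_p^2\log N,\qquad D=\begin{cases}1&\text{if every }\Gamma_e=I,\\ \Delta\log N&\text{otherwise.}\end{cases}$$

For rotation averaging, omit everything involving translations and set $L=1$.

**H1.** $I\preceq\Gamma_e\preceq\alpha I$ and $0<\tau_e\le\kappa_e$ for all $e$. The second condition is a choice of the unit of length.

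**H2.** $\rho\,D\,L^2\log N\le c$.

## 4 Preconditioned Geodesic Monte Carlo for Pose Graphs

**Construction of the algorithm:** As in [1], we move along the geodesics $x\mapsto e^{tv}x$. We drop the momentum and precondition by the graph Laplacian, which on lattices is known as Fourier acceleration [13]. The gradient $s(x)\in\mathcal H$ is defined by

$$\langle ds(x),dv\rangle=\tfrac{d}{dt}U(e^{tv}x)\big|_{t=0},\qquad v\in\mathcal H.$$

Given a rough estimate $\hat x$, let $u(x)$ be the projection in $\mathcal H$ of $s(x)/K$ onto the convex set

$$\mathcal C(x)=\{v\in\mathcal H:\ \|v-\operatorname{sk}(x\hat x^\top)\|_\infty\le r\}.$$

We use $Ku(x)$ in place of $s(x)$. This keeps every rotation near $\hat x$.

**Numerical integration:** The parameters are $K=C_1L$, $r=c_0/K$, $h=N^{-\nu}$ and $k_*=\lceil2h^{-1}\log(1/h)\rceil$.

> **Algorithm 1**
>
> 1. Maximize $\sum_e\kappa_e\operatorname{tr}(Y_eX_{ij})$ over $X\succeq0$ with $3\times3$ blocks $X_{ii}=I$, to additive error $1$. Let $\hat x_i$ be a rotation nearest to $X_{oi}$.
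> 2. From $x^0=\hat x$, take $k_*$ steps $x^{k+1}=\exp\big(-hKu(x^k)+\sqrt{2h}\,\zeta^k\big)x^k$, with independent standard Gaussians $\zeta^k\in\mathcal H$.
> 3. Multiply each non-root rotation on the left by an independent Haar rotation conditioned to have angle at most $h^{1/8}$.
> 4. Draw the translations from their Gaussian conditional law, and apply a common Haar rotation to the orientations.

We count real arithmetic operations. Step 1 and the projections are convex programs solvable in polynomial time. A feasible projection with error $h$ is enough, since that error only changes the remainder in Lemma 1 below.

**Theoretical analysis:** Our main result is the following.

**Theorem 1.** *For every $\alpha\ge1$ there are positive constants $c,c_0,C_1,\nu$ with the following property. Suppose that H1 and H2 hold and that $\mathcal D$ is drawn from the model. Then Algorithm 1 runs in time polynomial in $N$, its integration time is $hk_*=O(\log N)$, and*

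$$\mathbb E_{\mathcal D}\ \big\|\operatorname{Law}(\text{output}\mid\mathcal D)-\operatorname{Law}\big((R_i,t_i)_{i\in V}\mid\mathcal D\big)\big\|_{\rm TV}\le\delta.$$

*Sketch of the proof.* We couple the algorithm with a stationary chain $y^k$, and measure their distance by the Dirichlet energy of $g=xy^\top$. The driving noise on each edge is rotated by $g$, in the spirit of coupling by parallel transport [14]. The errors caused by noncommutativity are commutators between $\Pi$ and multiplication by $g$. Identity (2) bounds them by effective resistances.

The contraction needs control of the residuals at $y^k$ only. By Bayes' rule, $(y^k,\mathcal D)$ has the law of the true orientations and the data, so those residuals are distributed as the measurement noise. This is the Nishimori identity, used for equilibrium questions in [9]. The projection of the drift does no harm, because $\mathcal C(x)$ contains a drift that pulls $x$ toward $y$. The complete proof is in the appendix. ∎

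## 5 Examples and Limits

Take $\kappa_e=\tau_e=\kappa$, $\sigma_p=O(1)$, $N=n^{O(1)}$ and $n$ large. Resistances are $O(1/\kappa)$ on cubic grids and bounded-degree expanders, and $O(\log n/\kappa)$ on square grids. Theorem 1 therefore applies once $\kappa$ exceeds a constant times the following.

| Graph | Isotropic rotations | Isotropic poses | Anisotropic poses |
|---|---|---|---|
| Cubic grid or bounded-degree expander | $\log n$ | $\log^3n$ | $\log^4n$ |
| Square grid | $\log^2n$ | $\log^4n$ | $\log^5n$ |

Below the first entry, no method can estimate all the orientations.

**Proposition 1.** *In isotropic rotation averaging with $\kappa_e=\kappa\le\log n/(8\Delta)$, the probability that an estimator is within angle $\pi/2$ of every $x_i$ is at most $\exp\big(-\frac{n-1}{2(\Delta+1)\sqrt n}\big)$.*

This is a limit on estimation, and does not show that sampling is hard at higher noise. Theorem 1 concerns Algorithm 1, not the unmodified TG-MCMC. It assumes a correctly specified model, its condition worsens with the scene size $\sigma_p$, and we have not optimized the polynomial.

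## 6 Conclusion

The Bingham–Gaussian pose graph posterior can be sampled in polynomial time under a condition on effective resistances, including on graphs with a vanishing spectral gap. Two natural next questions are sampling at constant noise on cubic grids, and sampling the tempered posteriors of [1], for which the Nishimori identity is unavailable.

## References

[1] T. Birdal, U. Şimşekli, M. O. Eken, S. Ilic. Bayesian pose graph optimization via Bingham distributions and tempered geodesic MCMC. arXiv:1805.12279.

[2] D. Rosen, L. Carlone, A. Bandeira, J. Leonard. SE-Sync: a certifiably correct algorithm for synchronization over the special Euclidean group. arXiv:1612.07386.

[3] A. Eriksson, C. Olsson, F. Kahl, T.-J. Chin. Rotation averaging and strong duality. CVPR, 2018.

[4] A. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941.

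[5] S. Ding, R. Chen, M. Cao, Z. Yang. Global optimality of pose graph optimization. arXiv:2610.14655.

[6] Y. Zhong, N. Boumal. Near-optimal bounds for phase synchronization. SIAM J. Optim., 2018.

[7] N. Boumal, A. Singer, P.-A. Absil, V. Blondel. Cramér–Rao bounds for synchronization of rotations. Inf. Inference, 2014.

[8] E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. arXiv:1706.08561.

[9] C. Garban, T. Spencer. Continuous symmetry breaking along the Nishimori line. arXiv:2109.01617.

[10] R. Nickl, S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. arXiv:2009.05298.

[11] M. Li, M. Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. Bernoulli, 2023.

[12] Z. Li. Sampling in the replica symmetric regime: from $\mathbb Z_2$ synchronization to Sherrington–Kirkpatrick model. arXiv:2610.08199.

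[13] G. Batrouni et al. Langevin simulations of lattice field theories. Phys. Rev. D, 1985.

[14] W. Kendall. Nonnegative Ricci curvature and the Brownian coupling property. Stochastics, 1986.

[15] R. Coifman, P.-L. Lions, Y. Meyer, S. Semmes. Compensated compactness and Hardy spaces. J. Math. Pures Appl., 1993.

[16] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.

[17] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

[18] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.

# Appendix

## A Proof of Theorem 1

We choose the constants in the order $c_0,\nu,C_1,c$. Exponents in $\operatorname{poly}(N)$ depend only on $\alpha$. "With high probability" means with probability at least $1-CN^{-\nu-3}$. The constants $C$ are absolute in Appendix B, and may depend on $\alpha$ and $\nu$ elsewhere.

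Since $\rho\ge1/N$, taking $c$ small ensures that $N$ is large and $1\le K\le N$. With high probability, all $|t_e|\le N^2$. We then call the data *bounded*. For bounded data, $U$ and its first three derivatives are at most $\operatorname{poly}(N)$.

Call $y\in\mathcal X$ **regular** if, for all $g\in\mathcal X$,

$$U(gy)=\text{const}+\tfrac12\mathcal Q(g,g)-\sum_e\kappa_e\operatorname{tr}(g_j\eta_eg_i^\top),\tag{5}$$

where $\|\eta\|_\infty\le c_0/2$, $\|\operatorname{sk}\eta\|_*\le c_0/2$, and $\mathcal Q$ is a symmetric bilinear form on matrix-valued functions with

$$|\mathcal Q(u,v)|\le K\|du\|\|dv\|,\qquad \mathcal Q(v,v)\ge\tfrac12\|dv\|^2\quad\text{for }v\in\mathcal H.$$

For $x,y\in\mathcal X$, put $g=xy^\top$ and $\mathcal E(x,y)=\|dg\|^2$. Given a skew-valued white noise $\xi$, both $\zeta=\mathcal I\xi$ and $\zeta'=\mathcal I(g_i\xi g_i^\top)$ are standard Gaussians in $\mathcal H$. The coupled step is $x'=e^ax$ and $y'=e^by$, where

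$$a=-hKu(x)+\sqrt{2h}\,\zeta',\qquad b=-hs(y)+\sqrt{2h}\,\zeta.\tag{6}$$

We use four lemmas, proved in the following sections.

**Lemma 1 (contraction).** *Let $c_0$ be a small absolute constant. If the data are bounded, $y$ is regular, $\|y-\hat x\|_\infty\le r/2$ and $\|x-\hat x\|_\infty\le4r$, then*
$$\mathbb E\,\mathcal E(x',y')\le(1-h/2)\,\mathcal E(x,y)+\operatorname{poly}(N)h^{3/2}.$$

**Lemma 2 (confinement).** *With high probability, $\|x^k-\hat x\|_\infty\le4r$ for all $k\le k_*$.*

**Lemma 3 (regularity).** *With high probability, the true configuration $(R_o^\top R_i)_i$ is regular.*

**Lemma 4 (initialization).** *With high probability, $\max_i|\hat x_i-R_o^\top R_i|\le C\sqrt{\rho D\log N}\le r/2$.*

*Proof of Theorem 1.* Given the data, draw $y^0\sim\pi$. Evolve $(x^k,y^k)$ by (6), but treat the move of $y$ as a Metropolis proposal. The involution $(y,b)\mapsto(e^by,-b)$ preserves Haar measure times Lebesgue measure. So $y^k\sim\pi$ for every $k$ if we accept with probability $\min(1,e^\Lambda)$, where

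$$\Lambda=U(y)-U(y')+\tfrac12\langle db,ds(y)+ds(y')\rangle+\tfrac h4\big(\|ds(y)\|^2-\|ds(y')\|^2\big).$$

The first three terms are the error of the trapezoid rule for the derivative of $t\mapsto U(e^{tb}y)$. For bounded data, it follows that $|\Lambda|\le\operatorname{poly}(N)(\|db\|^3+h\|db\|)$. Each rejection thus has probability at most $\operatorname{poly}(N)h^{3/2}$.

Let $\mathcal A_k$ be the event that the hypotheses of Lemma 1 hold at times $0,\dots,k$ and that the first $k$ proposals are accepted. Each pair $(y^k,\mathcal D)$ has the law of the true configuration and the data, and $\hat x$ is a function of $\mathcal D$. Lemmas 3 and 4 therefore apply to each $y^k$. With Lemma 2 and a union bound,

$$\mathbb P(\mathcal A_{k_*}^c)\le Ck_*N^{-\nu-3}+k_*\operatorname{poly}(N)h^{3/2}.$$

Put $m_k=\mathbb E[\mathcal E(x^k,y^k)\mathbf 1_{\mathcal A_k}]$. Lemma 1 gives $m_{k+1}\le(1-h/2)m_k+\operatorname{poly}(N)h^{3/2}$, so $m_{k_*}\le\operatorname{poly}(N)h^{1/2}$. By (3),

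$$\mathbb E\big[\|x^{k_*}-y^{k_*}\|_\infty\mathbf 1_{\mathcal A_{k_*}}\big]\le\operatorname{poly}(N)h^{1/4}.$$

Let $\mathsf S$ be the kernel in step 3. Comparing volumes of balls gives $\|\mathsf S(x,\cdot)-\mathsf S(y,\cdot)\|_{\rm TV}\le Cn\|x-y\|_\infty h^{-1/8}$. For bounded data, the Lipschitz bound on $U$ gives $\|\pi\mathsf S-\pi\|_{\rm TV}\le\operatorname{poly}(N)h^{1/8}$.

The expected error after step 3 is therefore at most $2\mathbb P(\mathcal A_{k_*}^c)+\operatorname{poly}(N)h^{1/8}$. For large $\nu$, this is at most $1/N\le\delta$. Step 4 maps $\pi$ to the full posterior and cannot increase total variation. ∎

## B Proof of Lemma 1

Write $s=s(y)$, $s^g=gsg^\top$ and $\gamma=\operatorname{sk}g$. We have $\|g-I\|_\infty\le5r$ and $g-I-\gamma=-\frac12(g-I)(g-I)^\top$. Hence

$$\|d\gamma\|\le\|dg\|,\qquad\|d(g-\gamma)\|\le5r\|dg\|.\tag{7}$$

**The two gradients.** Differentiating (5) gives, for $v\in\mathcal H$,

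$$\langle ds(x),dv\rangle=\mathcal Q(g,vg)+\langle g_j\eta g_i^\top,dv\rangle.$$

Taking $g=I$ shows that $s=\mathcal I\operatorname{sk}\eta$, so $\|s\|_\infty\le c_0/2$.

For the first term, write
$$\mathcal Q(g,vg)=\mathcal Q(\gamma,v)+\mathcal Q(g-\gamma,v)+\mathcal Q(g,v(g-I)),$$
and use (7) together with $\|d(v(g-I))\|\le5r\|dv\|+\|v\|_\infty\|dg\|$.

For the second term, $g_j\eta g_i^\top$ differs from $\frac12(g_i\eta g_i^\top+g_j\eta g_j^\top)$ by at most $Cc_0|dg|$ on each edge. Apply Lemma 5(a) to the entries of the linear map $M\mapsto gMg^\top$ and of $\operatorname{sk}\eta$. This shows that the second term is $\langle ds^g,dv\rangle$ up to $Cc_0\|dg\|\|dv\|$. Since $Kr=c_0$,

$$\big|\langle d(s(x)-s^g),dv\rangle-\mathcal Q(\gamma,v)\big|\le Cc_0\|dg\|\|dv\|+K\|v\|_\infty\|dg\|^2.\tag{8}$$

**The projection.** The function $u^\circ=\gamma+s^g/K$ lies in $\mathcal C(x)$, because

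$$\|u^\circ-\operatorname{sk}(x\hat x^\top)\|_\infty\le\|y-\hat x\|_\infty+\frac{c_0}{2K}\le r.$$

Take $v=u(x)-u^\circ$, so that $\|v\|_\infty\le2r$. The variational inequality for the projection and (8) give

$$\begin{aligned}\|dv\|^2&\le\langle d(s(x)/K-u^\circ),dv\rangle\\&\le\tfrac1K\mathcal Q(\gamma,v)-\langle d\gamma,dv\rangle+Cr\big(\|dg\|\|dv\|+\|dg\|^2\big).\end{aligned}$$

On $\mathcal H$, the form $\langle d\cdot,d\cdot\rangle-\mathcal Q/K$ has spectrum in $[0,1-\frac1{2K}]$. If $\|dv\|>\|dg\|/2$, dividing by $\|dv\|$ gives

$$\|dv\|\le\Big(1-\frac1{2K}+Cr\Big)\|dg\|.\tag{9}$$

Otherwise (9) is immediate.

The product rule gives $\|ds^g\,g_j-g_i\,ds\|\le2\|s\|_\infty\|dg\|$. By (7), $\langle dg,d\gamma\,g_j\rangle\ge(1-Cr)\|dg\|^2$. Since $Ku(x)=s^g+K(\gamma+v)$, these bounds and (9) yield

$$\langle dg,\ K\,du(x)\,g_j-g_i\,ds\rangle\ge(\tfrac12-Cc_0)\|dg\|^2.\tag{10}$$

**The noise.** We have
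$$d\zeta'g_j-g_i\,d\zeta=\big(\Pi(g_i\xi g_i^\top)-g_i(\Pi\xi)g_i^\top\big)g_i+d\zeta'\,dg.$$
Lemma 5(b), applied entrywise, and $\mathbb E|d\zeta'_e|^2\le3\rho$ give

$$\mathbb E\|d\zeta'g_j-g_i\,d\zeta\|^2\le C\rho\|dg\|^2.\tag{11}$$

**One step.** By invariance of the Frobenius norm,
$$\mathcal E(x',y')=\|e^{-a_i}e^{a_j}g_j-g_ie^{-b_i}e^{b_j}\|^2.$$
To second order, $e^{-a_i}e^{a_j}=I+da+\frac12(a_i^2-2a_ia_j+a_j^2)$. Since $\mathbb E\zeta'_i\zeta'_j=-\sum_l\varphi_l(i)\varphi_l(j)I$, the quadratic term has mean $-h\mathcal R(i,j)I$, up to $\operatorname{poly}(N)h^2$. The same holds for $b$. Thus, up to $\operatorname{poly}(N)h^{3/2}$,

$$\begin{aligned}\mathbb E\,\mathcal E(x',y')={}&\|dg\|^2-2h\langle dg,K\,du(x)\,g_j-g_i\,ds\rangle\\&+2h\,\mathbb E\|d\zeta'g_j-g_i\,d\zeta\|^2-2h\sum_e\kappa_e\mathcal R(i,j)|dg_e|^2.\end{aligned}$$

Drop the last term and apply (10) and (11), with $c_0$ and $\rho$ small. ∎

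## C Proof of Lemma 2

Fix a vertex $i$. Put $\Omega=x_i^k\hat x_i^\top$, $\ell_k=|\Omega-I|^2$ and $\sigma=\operatorname{sk}\Omega$. For skew $a$, Taylor's theorem gives $|e^a\Omega-I|^2\le\ell_k+2a\cdot\sigma+|a|^2$.

The constraint $|u_i-\sigma|\le r$ gives $2u_i\cdot\sigma\ge|u_i|^2+|\sigma|^2-r^2$. Since $hK\le1/2$,

$$\ell_{k+1}-\ell_k\le hK(r^2-|\sigma|^2)+2\sqrt{2h}\,\zeta_i^k\cdot\sigma+4h|\zeta_i^k|^2.$$

The coordinates of $\zeta_i^k$ have variance at most $\rho$, and $16\rho\le r^2$ by H2. With $\mu=1/(16\rho)$, Cauchy–Schwarz and Gaussian integration give

$$\mathbb E[e^{\mu\ell_{k+1}}\mid\text{past}]\le\exp\big(\mu\ell_k+\mu hK(2r^2-|\sigma|^2/2)\big).$$

By (1), the right side is at most $e^{\mu\ell_k}$ when $8r^2\le\ell_k\le16r^2$. It is at most $e^{9\mu r^2}$ when $\ell_k\le8r^2$.

Stop the process when $\ell_k$ first exceeds $16r^2$. The stopped exponential has mean at most $(k_*+1)e^{9\mu r^2}$ at time $k_*$. So the probability that some vertex exits is at most $n(k_*+1)e^{-7\mu r^2}$. This is small enough, because H2 gives $r^2/\rho\ge c_0^2\log N/(C_1^2c)$. ∎

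## D Proof of Lemma 3

Condition on the true configuration $y$ and on the event of Lemma 8.

**Rotations.** Put $S_e=y_jF_ey_j^\top$ and $\eta^1_e=y_jF_e(Z_e-I)y_j^\top$. The first term of (4) at $gy$ is $-\sum_e\kappa_e\operatorname{tr}(g_j(S_e+\eta_e^1)g_i^\top)$. Since $S_e$ is symmetric, this has the form (5) with

$$\mathcal Q^1(u,v)=\sum_e\kappa_e\operatorname{tr}(du\,S_e\,dv^\top).$$

This form has norm at most $3\alpha$, and $\mathcal Q^1(v,v)\ge\|dv\|^2$ on $\mathcal H$. By Lemma 8, $\operatorname{sk}\eta^1$ is a centered $C$-Lipschitz function of a standard Gaussian. Lemmas 6 and 8 give $\|\eta^1\|_\infty+\|\operatorname{sk}\eta^1\|_*\le C\sqrt{\rho\log N}$ with high probability.

**Translations.** With $z_i=y_it_i$, the field $\xi=\beta(y)-dz$ is white noise on $G^+$, including on the ground edges. Decompose $\beta(y)=dm+f$, where $f=P^\perp\xi$.

The $k$-th coordinates $(f^k,m^k)$ are linear functions of $\xi^k$, and so are independent for $k=1,2,3$. Also, $m$ is the conditional mean of $z$ given $y$ and the data, so its entries have variance at most $\sigma_p^2$. Hence $\|m\|_\infty\le C\sqrt L$ with high probability.

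Define the linear maps $\mathsf Mg=dg\,m_i$, taken to be zero on ground edges, and $\mathsf Cg=P(g_jf)$. Both vanish on constants. We have $\beta(gy)=d(gm)-\mathsf Mg+g_jf$ and $\|g_jf\|_+=\|f\|_+$. Therefore

$$\tfrac12\|P^\perp\beta(gy)\|_+^2=\text{const}+\tfrac12\mathcal Q^2(g,g)+\sum_{e\in E}\tau_e\operatorname{tr}(g_jf_em_i^\top g_i^\top),$$

where
$$\mathcal Q^2(g,g)=\|P^\perp\mathsf Mg\|_+^2+2\langle\mathsf Mg,\mathsf Cg\rangle_+-\|\mathsf Cg\|_+^2.$$
This has the form (5) with $\eta^2_e=-(\tau_e/\kappa_e)f_em_i^\top$.

Since $\tau_e\le\kappa_e$, we have $\|\mathsf Mg\|_+\le C\sqrt L\|dg\|$. To bound $\mathsf C$, take $u\in H$ and a scalar $\psi$ vanishing at the ground. By (2),

$$\langle u_jf^k,d\psi\rangle_+=\langle\xi^k,P^\perp(u_j\,d\psi)\rangle_+=-\langle\xi^k,P^\perp(\psi_i\,du)\rangle_+.$$

Sum the variance of the middle expression over an orthonormal basis of $u$'s. The result is at most $\rho\|d\psi\|_+^2$. Sum the variance of the last expression over an orthonormal basis of $\psi$'s. The result is at most $\rho\|du\|^2$, since $\mathcal R^+(i)\le\rho$. By (T3), $\|\mathsf Cg\|_+\le C\sqrt{\rho\log N}\|dg\|$ for all $g$, with high probability.

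Finally, for $k\ne l$ and given $\xi^l$, the field $(\tau/\kappa)f^km_i^l$ is a linear function of $\xi^k$ with norm at most $\|m^l\|_\infty$. Only such entries occur in $\operatorname{sk}\eta^2$. Lemma 6, applied to these fields and to $(\tau/\kappa)f^k$, gives $\|\operatorname{sk}\eta^2\|_*+\|\eta^2\|_\infty\le C\sqrt{\rho L\log N}$ with high probability.

Thus $\mathcal Q=\mathcal Q^1+\mathcal Q^2$ has norm at most $CL$, and is at least $(1-C\sqrt{\rho L\log N})\|dv\|^2$ on $\mathcal H$. Take $\eta=\eta^1+\eta^2$, choose $C_1$ large, and then choose $c$ small. ∎

## E Proof of Lemma 4

Put $W_e=R_jZ_eR_j^\top$. For $g\in\mathcal X$, define

$$A_e=g_jW_eg_i^\top,\qquad J=\operatorname{sk}A,\qquad\Phi=(J,\operatorname{sk}g),\qquad\|\Phi\|_\circ=\|J\|_*+\|\operatorname{sk}g\|_\infty.$$

Fix a small absolute $\varepsilon_0$. Call $W\in SO(3)^E$ **tame** if some $g$ satisfies $\Pi J=0$ and $\|\Phi\|_\circ<\varepsilon_0$, with all $g_i$ and $A_e$ of angle at most $\pi/2$. By (1), $\|A-I\|_\infty$ and $\|g-I\|_\infty$ are then at most $\sqrt2\|\Phi\|_\circ$.

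**Step 1: tameness controls the relaxation.** Every feasible $X$ can be written as $X_{ij}=(g_iR_i)^\top T_i^\top T_j(g_jR_j)$, where each $T_i$ has three orthonormal columns. Its objective value is $\sum_e\kappa_e\operatorname{tr}(A_eT_i^\top T_j)$. The identity $I-T_i^\top T_j=\frac12dT^\top dT-\operatorname{sk}(\bar T^\top dT)$ gives

$$\begin{aligned}\sum_e\kappa_e\operatorname{tr}\big(A_e(I-T_i^\top T_j)\big)&=\tfrac12\sum_e\kappa_e\operatorname{tr}(A_e\,dT^\top dT)+\langle J,\bar T^\top dT\rangle\\&\ge\tfrac14\|dT\|^2.\end{aligned}$$

Here we used $\Pi J=0$ to write the inner product as a sum of forms $B_{J^{kl}}$, which is at most $C\|J\|_*\|dT\|^2$ in absolute value.

Thus the optimum is attained exactly at constant $T$, and $g$ is uniquely determined by $W$. Any $X$ within $1$ of the optimum has $\|dT\|\le2$. By (3), and because rounding at most doubles the error,

$$|\hat x_i-R_o^\top R_i|\le4\sqrt\rho+2\sqrt2\,\|\Phi\|_\circ.\tag{12}$$

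**Step 2: sensitivity.** Vary $W$ by $\dot W$, and vary $g$ by $\dot g=\omega g$ with $\omega\in\mathcal H$. Then
$$\dot A=[\bar\omega,A]+\tfrac12(d\omega\,A+A\,d\omega)+g_j\dot Wg_i^\top.$$
Taking skew parts gives

$$\dot J=[\bar\omega,J]+d\omega+\Xi,\qquad\|\Xi\|\le C\varepsilon_0\|d\omega\|+\|\dot W\|.\tag{13}$$

Also $\|\Pi[\bar\omega,J]\|\le C\varepsilon_0\|d\omega\|$. So the equation $\Pi\dot J=0$ determines $\omega$ linearly from $\dot W$, with $\|d\omega\|\le2\|\dot W\|$.

By the implicit function theorem, the tame set is open and $\Phi$ is smooth on it. For $t<\varepsilon_0$, its subset $\{\|\Phi\|_\circ\le t\}$ is compact, since the conditions on $(W,g)$ are closed.

Now let $\dot W$ be a linear function, of norm at most $\lambda$, of a standard Gaussian. Apply Lemma 7 to the entries of $[\bar\omega,J]$, and Lemma 6 to $d\omega$ and $\Xi$. Since $\|\operatorname{sk}(\omega g)\|_\infty\le\|d\omega\|_*$, we obtain

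$$\big(\mathbb E\|\dot\Phi\|_\circ^p\big)^{1/p}\le C\lambda\sqrt{\rho p},\qquad p\ge\log N.\tag{14}$$

**Step 3: increasing the noise.** Condition on the event of Lemma 8. For $\theta\in[0,1]$, put $W_e^\theta=R_jZ(\theta w_e)R_j^\top$. Its joint law is invariant under conjugation by a fixed rotation.

It is also the law of a $\lambda$-Lipschitz function of a standard Gaussian, with $\lambda=C\sqrt D$. In the isotropic case, the conjugation by $R_j$ can be omitted without changing the law. In general, Lemma 8 applies to the $R_j$ as well, and varying them contributes at most
$$C\sum_e\kappa_e|w_e|^2|\dot R_j|^2\le C\Delta\log N\sum_j|\dot R_j|^2$$
to $\|\dot W\|^2$.

Set $p=(\nu+3)\log N$ and $\varepsilon=C_2\lambda\sqrt{\rho p}$, with $C_2$ large. By H2, $2\varepsilon<\varepsilon_0$. Let $\chi$ equal $1$ on $[0,\varepsilon]$, equal $0$ on $[2\varepsilon,\infty)$, and be linear in between. On the tame set, define

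$$\phi=\min(\|\Phi\|_\circ,\varepsilon),\qquad\tilde\Phi=\chi(\|\Phi\|_\circ)\,\Phi.$$

Elsewhere put $\phi=\varepsilon$ and $\tilde\Phi=0$. By Step 2, both functions are Lipschitz on $SO(3)^E$. Their directional derivatives are bounded by $3\|\dot\Phi\|_\circ$ on the tame set, and vanish outside it.

Moreover $\mathbb E\tilde\Phi(W^\theta)=0$. Indeed, $\tilde\Phi$ commutes with conjugation, and zero is the only skew matrix fixed by all conjugations. By (T2), (14) and Markov's inequality, for each $\theta$,

$$|\phi-\mathbb E\phi|\le\varepsilon/8\quad\text{and}\quad\|\tilde\Phi\|_\circ\le\varepsilon/8\tag{15}$$

hold at $W^\theta$ with probability at least $1-2e^{-p}$.

It follows that $\mathbb E\phi(W^\theta)\ne\varepsilon/2$. Otherwise the first inequality in (15) would give $\|\tilde\Phi\|_\circ=\phi\ge3\varepsilon/8$, contradicting the second. The mean is continuous in $\theta$ and vanishes at $\theta=0$, so it is below $\varepsilon/2$ at $\theta=1$.

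By (15), with high probability $W$ is tame and $\|\Phi\|_\circ<\varepsilon$. Now (12) and H2 finish the proof. ∎

## F Proof of Proposition 1

Choose an independent set of at least $(n-1)/(\Delta+1)$ non-root vertices. Given the data and all other rotations, the rotations in this set are independent. Traces of rotations lie in $[-1,3]$, so each has Haar density at least $e^{-4\kappa\Delta}\ge n^{-1/2}$. A ball of angular radius $\pi/2$ has Haar measure less than $1/2$. Each of these rotations is therefore missed independently with probability at least $1/(2\sqrt n)$. ∎

## G Technical Results

**Lemma 5.** *For a scalar function $u$, a scalar edge field $a$ and white noise $\xi$:*

*(a)* $\|\Pi(\bar ua)-d(u\,\mathcal Ia)\|\le\|a\|_*\|du\|$.

*(b)* $\mathbb E\|\Pi(u_i\xi)-u_i\Pi\xi\|^2\le2\rho\|du\|^2$.

*Proof.* (a) With $\psi=\mathcal Ia$, identity (2) gives $\bar ua=d(u\psi)-\bar\psi\,du+\bar u\,\Pi^\perp a$. Apply $\Pi$. The last two terms then have norms at most $\|\psi\|_\infty\|du\|$ and $\|B_a\|\|du\|$.

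(b) The expectation is twice the squared Hilbert–Schmidt norm of $\Pi^\perp u_i\Pi$. By (2) and (3), it equals
$$2\sum_l\|\Pi^\perp(u_i\,d\varphi_l)\|^2=2\sum_l\|\Pi^\perp(\varphi_l(j)\,du)\|^2\le2\rho\|du\|^2.\qquad∎$$

**Lemma 6.** *Let the scalar edge field $a$ be a centered function of a standard Gaussian, $\lambda$-Lipschitz for the norm $\|\cdot\|$. For $p\ge\log N$,*
$$(\mathbb E\|a\|_*^p)^{1/p}\le C\lambda\sqrt{\rho p}.$$

*Proof.* By (T2), it suffices to treat linear functions. Then each $a_e$ and each $(\mathcal Ia)_i$ is Gaussian with variance at most $\lambda^2\rho$. This bounds the two maxima.

The matrix of $B_a$ is Gaussian and antisymmetric, and
$$\sum_l\mathbb EB_a(\varphi_l,v)^2\le\lambda^2\sum_l\|\bar\varphi_l\,dv\|^2\le\lambda^2\rho\|dv\|^2.$$
Apply (T3). ∎

**Lemma 7.** *Let $a$ be a fixed scalar edge field with $\Pi a=0$. Let $\omega\in H$ be a linear function, of norm at most $\lambda$, of a standard Gaussian. For $p\ge\log N$,*
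$$(\mathbb E\|\bar\omega a\|_*^p)^{1/p}\le C\lambda\sqrt{\rho p}\,\|a\|_*.$$

*Proof.* By (3), $\|\bar\omega a\|_\infty\le\sqrt\rho\|a\|_\infty\|d\omega\|$ and $\|\mathcal I(\bar\omega a)\|_\infty\le\sqrt\rho\|B_a\|\|d\omega\|$ for every $\omega\in H$. So each coordinate of these two fields is Gaussian with variance at most $\lambda^2\rho\|a\|_*^2$. This bounds the two maxima.

By (T3) and antisymmetry, it remains to show

$$\sum_{k,l}B_{\bar\varphi_ka}(\varphi_l,v)^2\le C\rho\|a\|_*^2\|dv\|^2.\tag{16}$$

Since $\bar\varphi_k\bar\varphi_l=\overline{\varphi_k\varphi_l}-\frac14d\varphi_k\,d\varphi_l$ and $\Pi a=0$,

$$B_{\bar\varphi_ka}(\varphi_l,v)=B_a(\varphi_k\varphi_l,v)-\tfrac14\langle a\,d\varphi_l\,dv,d\varphi_k\rangle-B_a\big(\varphi_k,\mathcal I(\bar\varphi_l\,dv)\big).$$

For the last two terms, sum the squares over $k$ by Bessel's inequality, and then over $l$ by (3). The sums are at most $\rho\|a\|_\infty^2\|dv\|^2$ and $\rho\|B_a\|^2\|dv\|^2$.

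For the first term, take coefficients with $\sum M_{kl}^2=1$, and put $\psi_k=\sum_l(M_{kl}+M_{lk})\varphi_l$. By (2), Cauchy–Schwarz and (3),

$$\Big\|d\sum_{k,l}M_{kl}\varphi_k\varphi_l\Big\|^2=\Big\|\sum_k\bar\varphi_k\,d\psi_k\Big\|^2\le\rho\sum_k\|d\psi_k\|^2\le4\rho.$$

By duality, $\sum_{k,l}B_a(\varphi_k\varphi_l,v)^2\le4\rho\|B_a\|^2\|dv\|^2$. This proves (16). ∎

**Lemma 8.** *Write $Z_e=Z(w_e)$. With high probability, $|w_e|^2\le C\log N/\kappa_e\le1/4$ for all $e$. Conditionally on this event:*

- *the $w_e$ are independent, and each is distributed as a $\kappa_e^{-1/2}$-Lipschitz function of a standard Gaussian;*
- *$F_e\,\mathbb EZ_e$ is symmetric, and the law of $w_e$ is rotation invariant if $\Gamma_e=I$.*

*Also, $Z(\cdot)$ is $C$-Lipschitz on $|w|\le1/2$, and a Haar rotation is distributed as a $C$-Lipschitz function of a standard Gaussian.*

*Proof.* On the unit ball, $w_e$ has density proportional to $e^{-4\kappa_ew^\top\Gamma_ew}(1-|w|^2)^{-1/2}$. Hence $\mathbb P(|w_e|>t)\le C\kappa_e^{3/2}e^{-4\kappa_et^2}$. A union bound and H2 give the first claim.

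The event is a product of centered balls, so conditioning preserves independence and the symmetries of each law. On $|w|\le1/2$, the negative log-density has Hessian at least $(8\kappa_e-3)I\succeq\kappa_eI$, so (T1) applies. The map $Z(\cdot)$ is smooth there.

In an eigenbasis of $\Gamma_e$, the law of $w_e$ is invariant under sign changes of the coordinates. Thus $\mathbb EZ_e$ is diagonal in that basis, as is $F_e$.

In exponential coordinates, Haar measure has density proportional to $(\sin(|v|/2)/|v|)^2$ on $|v|\le\pi$. By the product formula for the sine, its negative logarithm is $|v|^2/12$ plus a convex function. Apply (T1) and compose with the exponential map. ∎
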